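# A Dimension-Free Bound on the Bias of Nadaraya–Watson Kernel Regression under Lipschitz Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing finite-bandwidth bounds on the bias of Nadaraya–Watson regression multiply the Lipschitz constant $L_m$ by the distance from the query to the averaged samples. For a Gaussian kernel of bandwidth $h$ in dimension $d$, this distance is about $h\sqrt d$. We show that, for a log-Lipschitz design with constant $L_f$, the factor $\sqrt d$ is needed only at rare inputs. Outside a set of design probability $\delta$, the large-sample bias is at most $L_m\big(h\sqrt{2\log(2/\delta)}+\tfrac52L_fh^2\big)$ in every dimension. A bound of the same form holds for finite samples, and one exceptional set serves all sample sizes, bandwidths, radial kernels and nearest-neighbor rules. We also give matching lower bounds. For designs of unit scale and accuracy $\varepsilon\ge d^{-1/2}$, the required sample size drops from $(C\sqrt d/\varepsilon)^d$ to $(C\sqrt d/\varepsilon)^{d/2}$, which is optimal among distance-based averages up to the constant $C$.

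## 1 Introduction

Local averages, such as the estimator of Nadaraya (1964) and Watson (1964), are attractive when a prediction must come with a guarantee, because their error can be bounded from a few interpretable constants. They are also applied to inputs with hundreds of coordinates, so the dependence of such guarantees on the dimension matters.

The noise contribution to the error can be read off the weights. The bias is harder to control. Rosenblatt (1969) computed it for smooth regression functions and vanishing bandwidth. Tosatto, Akrour and Peters (2020), motivated by guarantees for learning agents, asked for a bound that is valid at finite bandwidth, in several dimensions, and for functions with kinks. They proposed to assume that the regression function $m$ and the logarithm of the design density are Lipschitz.

Their argument starts from $|m(X_i)-m(x)|\le L_m|X_i-x|$. So do the standard Lipschitz analyses of kernel and nearest-neighbor estimates (Györfi et al., 2002; Kohler et al., 2009) and recent finite-sample ones (Murali et al., 2026; Bettinger et al., 2026). For a Gaussian kernel this gives at best $L_mh\sqrt d$. A bound that holds at every point cannot do better, since this value is attained at the tip of a cone.

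In this paper we determine the bias at the inputs that the design actually produces. Under the log-Lipschitz assumption, each distance $r$ in the classical bound can be replaced by a multiple of $r/\sqrt d+L_fr^2/d$, and both terms are necessary. In high dimension, this takes the square root of the required sample size. For semi-log-concave designs, the second term can moreover be removed by adding noise to the query. To our knowledge these results are new.

The closest precedents are in analysis: the pseudo-Poincaré inequality for a heat semigroup at one fixed time (see Ledoux, 2003), and the use of heat flow for quantitative differentiation in high dimension (Hytönen and Naor, 2019). Here the smoother does not preserve the design, and the radii are random and depend on the query. Our main step is therefore a weighted maximal inequality over all scales, with Gaussian tails and absolute constants. Its proof borrows the forward–backward martingale decomposition of Lyons and Zheng (1988) and a recursion in the style of Marchaud (1927).

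## 2 Preliminaries

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, with $Y_i=m(X_i)+\epsilon_i$. The *design* $\mu$ is the law of $X_i\in\mathbb R^d$ and has density $f$. We write $X\sim\mu$ for an independent query and $G$ for an independent standard Gaussian vector. The norm $|\cdot|$ is Euclidean, and $\|\cdot\|_p$ is the $L^p$ norm. **The letters $c,C$ denote positive absolute constants**, which may change between occurrences.

The Gaussian Nadaraya–Watson estimate and its almost sure limit as $n\to\infty$ are
$$
\hat m_n(x)=\frac{\sum_i e^{-|x-X_i|^2/2h^2}Y_i}{\sum_i e^{-|x-X_i|^2/2h^2}},\qquad
T_hm(x)=\frac{\int e^{-|x-z|^2/2h^2}m(z)\,\mu(dz)}{\int e^{-|x-z|^2/2h^2}\,\mu(dz)}. \tag{1}
$$
For comparison we recall the multivariate form of the classical expansion.

**Theorem 1.** *Asymptotic Bias (Rosenblatt, 1969).* Let $m$ and $\log f$ be Lipschitz, and of class $C^2$ and $C^1$ respectively near $x$. As $h\to0$,
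$$
T_hm(x)-m(x)=h^2\Big(\tfrac12\Delta m(x)+\nabla m(x)\cdot\nabla\log f(x)\Big)+o(h^2).
$$

Lipschitz constants control the second term, but they say nothing about $\Delta m$. We will see that, at typical points, the Laplacian term is replaced by a term of order $L_mh$.

## 3 Main Result

The first bound applies to every average whose weights are computed from distances.

**Definition 1.** *Radial estimator.* Let $R_i=|X_i-x|$. An estimator $\hat m_n(x)=\sum_iw_iY_i$ is radial if the weights are nonnegative, sum to one, and are measurable functions of $(x,R_1,\dots,R_n)$. Its scales are
$$
S_1=\sum_iw_i\frac{R_i}{\sqrt d},\qquad S_2=\sum_iw_i\frac{R_i^2}{d}.
$$

This covers (1), other radial kernels, $k$-nearest neighbors, and bandwidths chosen from the distances. Both scales are observable. In this notation the classical bound on the bias is $L_m\sqrt d\,S_1$.

We use the following assumptions.

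- **A1.** $f>0$ on $\mathbb R^d$, and $\log f$ is $L_f$-Lipschitz.
- **A2.** $m$ is $L_m$-Lipschitz on $\mathbb R^d$.
- **A3.** $\mathbb E[\epsilon_i\mid X_i]=0$ and $\mathbb E[\epsilon_i^2\mid X_i]\le\sigma^2$.

A1 and A2 are global Euclidean versions of the conditions of Tosatto et al. (2020). Conditions at a single point would not suffice, as the cone in Section 4 shows. Table 1 lists some designs.

| Design | Density proportional to | $L_f$ | $\beta$ |
|---|---|---|---|
| Radial Laplace | $e^{-a\lvert x\rvert}$ | $a$ | $0$ |
| Product Laplace | $\prod_je^{-\lvert x_j\rvert}$ | $\sqrt d$ | $0$ |
| Product Cauchy | $\prod_j(1+x_j^2)^{-1}$ | $\sqrt d$ | $1/4$ |
| Normal | $e^{-\lvert x\rvert^2/2}$ | none | $0$ |
| Uniform on a convex body $K$ | $1_K$ | none | $0$ |

*Table 1. Constants of some designs. The constant $\beta$ appears in Theorem 5, which does not need A1.*

**Theorem 2.** *Dimension-Free Bound on the Bias.* Assume A1–A3 and let $0<\delta<1$.

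(a) There is a function $\Lambda$ on $\mathbb R^d$, depending only on $f$, $m$ and their Lipschitz constants, with $\mu\big(\Lambda>C\sqrt{\log(2/\delta)}\big)\le\delta$ and the following property. For every $x$, every $n$ and every radial estimator, almost surely,
$$
\big|\mathbb E[\hat m_n(x)\mid R_1,\dots,R_n]-m(x)\big|\le L_m\big(\Lambda(x)S_1+6L_fS_2\big).
$$

(b) For any radial estimator evaluated at $X$, with probability at least $1-\delta$,
$$
\sum_iw_i|m(X_i)-m(X)|\le L_m\Big(C\sqrt{\log(2/\delta)}\,S_1+10L_fS_2\Big).
$$

(c) Let $\rho=\min_i|X_i-X|$ and $\bar h^2=h^2+\mathbb E\rho^2/d$. For the estimator (1) and all $n,h$,
$$
\mathbb E\sum_iw_i|m(X_i)-m(X)|\le CL_m\big(\bar h+L_f\bar h^2\big).
$$

Next we identify the worst case. Let $B_\delta$ be the least $b$ such that $\mu(|T_hm-m|>b)\le\delta$ for all $f,m$ satisfying A1–A2.

**Theorem 3.** *Exact Order of the Bias.* For all $d,h,L_m,L_f$ and $0<\delta<1$,
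$$
B_\delta\le L_m\Big(h\sqrt{2\log(2/\delta)}+\tfrac52L_fh^2\Big). \tag{2}
$$
If $\ell=\log(1/\delta)\ge2$, then, up to absolute constant factors in both directions,
$$
B_\delta\asymp L_mh\,\min\Big\{\sqrt{\min(d,\ell)}+L_fh,\ \sqrt{d+\ell}\Big\}. \tag{3}
$$

Thus the classical order $L_mh\sqrt d$ is reached only if $\delta$ is exponentially small in $d$, or if $L_fh$ is at least of order $\sqrt d$.

The constant $L_f$ itself depends on the spread of the design. Integration by parts gives $L_f\ge d/\mathbb E|X|$, so a design with coordinates of unit size has $L_f$ at least of order $\sqrt d$. When $L_f$ has this order, the improvement is from $\sqrt d\,h$ to $h+\sqrt d\,h^2$. The next theorem converts this into a sample size.

Let $\mathcal C_d$ be the class of problems satisfying A1–A3 with $L_m=\sigma=1$ and $L_f=2\sqrt d$, together with the tail condition $\mathbb Ee^{|X|/2}\le e^{\sqrt d}$. Put $\mathcal R(\hat m_n)=\sup_{\mathcal C_d}\mathbb E|\hat m_n(X)-m(X)|$.

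**Theorem 4.** *Sample Size of Local Averaging.* Let $d\ge C$.

(a) If $1/d\le h\le1$ and $n\ge(C/h)^d$, the estimator (1) has $\mathcal R\le C(h+\sqrt d\,h^2)$.

(b) For every $n$, every radial estimator has $\mathcal R\ge c\min\{1,\sqrt d\,n^{-2/d}\}$.

Consequently, for $d^{-1/2}\le\varepsilon\le c$, the least $n$ for which some radial estimator has $\mathcal R\le\varepsilon$ satisfies
$$
(c\sqrt d/\varepsilon)^{d/2}\le n\le(C\sqrt d/\varepsilon)^{d/2},
$$
and (1) achieves the upper bound.

The saving is due to A1. Without it, take $\mu$ uniform on an $8\varepsilon$-separated set of at least $(\sqrt d/8\varepsilon)^d$ points in the ball of radius $\sqrt d$. Give $m$ independent random values $\pm4\varepsilon$ at these points. Any estimator with fewer samples than half the number of points then has risk at least $2\varepsilon$.

Part (b) concerns radial estimators only. The next estimator is not radial, because it measures distances from a perturbed query.

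**Theorem 5.** *Removal of the Design Term.* Assume A2–A3. Suppose that $f(x)e^{-\beta|x|^2/2}$ is log-concave and that $\beta h^2\le1/2$. For $\kappa>0$ put
$$
q=\mathbb P(|X|>\kappa\sqrt d)+\frac{(C(1+\kappa/h))^d}{n}.
$$
There is an event $\mathcal E$ of probability at least $1-2q$ such that the estimator (1) satisfies
$$
\mathbb E\big[(\hat m_n(X+hG)-m(X))^2\,1_{\mathcal E}\big]\le12L_m^2h^2+4\sigma^2q .
$$

The design used to prove Theorem 4(b) is log-concave. For that design and $d^{-1/2}\le\varepsilon\le1$, the perturbed estimator therefore reaches error $\varepsilon$ with $(C/\varepsilon)^d$ samples, outside an event of probability $Ce^{-\sqrt d}$.

All proofs are in the Appendix.

## 4 Examples

Three functions, which can be analyzed without simulation, account for the form of the bounds.

- **The cone $m(x)=|x-x_0|$.** By Proposition 3 below, the bias at $x_0$ is at least $h\,\mathbb E|G|-2L_fh^2$. An exceptional set is therefore unavoidable. For $d=784$ the coefficient of $h$ is about $28$, whereas (2) gives $3.26$ on 99% of the inputs.

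- **The sum $m(x)=k^{-1/2}\sum_{j\le k}h\cos(x_j/h)$.** Under a nearly flat design, the bias has order $h\sqrt k$ on a set of probability about $3^{-k}$. This forces the term $h\sqrt{\log(1/\delta)}$.

- **The norm $m(x)=|x|$ under the radial Laplace design.** The neighbors of a typical query lie closer to the origin than the query does. This forces the term $L_fh^2$. The effect is related to hubness (Radovanović et al., 2010).

## References

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

Bettinger, J., Portier, F. and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

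Carlen, E. and Krée, P. (1991). $L^p$ estimates on iterated stochastic integrals. *Ann. Probab.* 19.

Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference* 23.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Hytönen, T. and Naor, A. (2019). Heat flow and quantitative differentiation. *J. Eur. Math. Soc.* 21.

Kohler, M., Krzyżak, A. and Walk, H. (2009). Optimal global rates of convergence for nonparametric regression with unbounded data. *J. Statist. Plann. Inference* 139.

Ledoux, M. (2003). On improved Sobolev embedding theorems. *Math. Res. Lett.* 10.

Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT.*

Lyons, T. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.

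Marchaud, A. (1927). Sur les dérivées et sur les différences des fonctions de variables réelles. *J. Math. Pures Appl.* 6.

Murali, S., Rojas, C. R. and Baumann, D. (2026). Computationally lightweight classifiers with frequentist bounds on predictions. arXiv:2603.22128.

Nadaraya, E. A. (1964). On estimating regression. *Theory Probab. Appl.* 9.

Radovanović, M., Nanopoulos, A. and Ivanović, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* 11.

Rosenblatt, M. (1969). Conditional probability density and regression estimators. In *Multivariate Analysis II.*

Rota, G.-C. (1962). An "Alternierende Verfahren" for general positive operators. *Bull. Amer. Math. Soc.* 68.

Stein, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton.

Tosatto, S., Akrour, R. and Peters, J. (2020). An upper bound of the bias of Nadaraya–Watson kernel regression under Lipschitz assumptions. arXiv:2001.10972.

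Watson, G. S. (1964). Smooth regression analysis. *Sankhyā A* 26.

## A Appendix

We use four published results.

- **F1** (Carlen and Krée, 1991). A continuous martingale $M$ starting at zero satisfies $\|M_t\|_p\le C\sqrt p\,\|\langle M\rangle_t^{1/2}\|_p$ for $p\ge2$.
- **F2** (Rota, 1962; Stein, 1970). A symmetric Markov semigroup on a probability space satisfies $\|\sup_tP_t|u|\|_p\le\frac p{p-1}\|u\|_p$ for $p>1$. We only need the supremum over dyadic rationals $t\ge0$.
- **F3** (Bakry et al., 2014, Chapter 5). Call a probability measure $\pi$ *$v$-concentrated* if $\int e^{\lambda(u-\pi u)}d\pi\le e^{\lambda^2v/2}$ for all real $\lambda$ and all 1-Lipschitz $u$, where $\pi u=\int u\,d\pi$. The law $N(x,h^2I)$ is $h^2$-concentrated. For $d\ge2$, the uniform law on a sphere of radius $r$ is $r^2/(d-1)$-concentrated. It is therefore $2r^2/d$-concentrated, which also holds for $d=1$ by Hoeffding's lemma.
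- **F4** (Brascamp and Lieb, 1976). If a probability density times $e^{\alpha|x|^2/2}$ is log-concave, with $\alpha>0$, then every 1-Lipschitz function has variance at most $1/\alpha$ under it.

Assume A1 for Propositions 1–3. Write $g=\log f$ and $H_tu(x)=\mathbb Eu(x+\sqrt t\,G)$.

**Definition 2.** *Diffusion of the design.* Suppose that $g$ is smooth, with bounded derivatives of all positive orders. Let $P_t$ be the semigroup of
$$
dZ_t=dB_t+\tfrac12\nabla g(Z_t)\,dt,
$$
where $B$ is a Brownian motion. This diffusion has generator $\mathcal L=\frac12(\Delta+\nabla g\cdot\nabla)$ and is reversible with respect to $\mu$.

**Proposition 1.** *One scale.* In the setting of Definition 2:

1. For Lipschitz $u$, we have $|P_tu-H_tu|\le\frac12L_ft\operatorname{Lip}(u)$. For a measurable vector field with $|F|\le1$, we have $|P_tF-H_tF|\le\frac12L_f\sqrt t$.
2. If $u\in C^2$ has bounded first and second derivatives, then $\|P_tu-u\|_p\le C\sqrt{pt}\,\|\nabla u\|_p$ for $p\ge2$.
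3. If $u$ is 1-Lipschitz, then $\mu(|P_tu-u|>y)\le2e^{-y^2/2t}$.

*Proof.* The first bound follows from $|Z_t-Z_0-B_t|\le L_ft/2$. By Girsanov's theorem, the law of $Z_t$ started at $x$ has relative entropy at most $L_f^2t/8$ with respect to $N(x,tI)$. Pinsker's inequality gives the second bound.

Now let $Z_0\sim\mu$, let $u$ be as in item 2, and put
$$
M=u(Z_t)-u(Z_0)-\int_0^t\mathcal Lu(Z_s)\,ds=\int_0^t\nabla u(Z_s)\cdot dB_s .
$$
Let $\bar M$ be the middle expression evaluated on the reversed path $(Z_{t-s})_{s\le t}$. By reversibility, $\bar M$ has the law of $M$. Also $u(Z_t)-u(Z_0)=(M-\bar M)/2$. By F1 and stationarity, $\|M\|_p\le C\sqrt{pt}\,\|\nabla u\|_p$. Conditioning on $Z_0$ proves item 2.

If $|\nabla u|\le1$, then $\mathbb Ee^{\lambda M}\le e^{\lambda^2t/2}$. The inequalities of Jensen and Cauchy–Schwarz give $\int e^{\lambda(P_tu-u)}d\mu\le e^{\lambda^2t/2}$. This extends to all 1-Lipschitz $u$ by mollification, and item 3 follows. ∎

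**Proposition 2.** *All scales at once.* Let $m$ be 1-Lipschitz. For $t,y>0$,
$$
\mu\big(|H_tm-m|>y+\tfrac12L_ft\big)\le2e^{-y^2/2t}. \tag{4}
$$
Moreover, the function
$$
\Lambda_0=\sup_{t>0}\ t^{-1/2}\big(|H_tm-m|-\tfrac32L_ft\big)_+
$$
satisfies $\|\Lambda_0\|_p\le C\sqrt p$ for all $p\ge2$.

*Proof.* Mollifications of $g$ are $L_f$-Lipschitz and converge uniformly to $g$. The ratios of the corresponding densities to $f$ therefore tend uniformly to one. Since $H_t$ does not depend on $g$, we may work in the setting of Definition 2. Then (4) follows from items 1 and 3 of Proposition 1.

For the maximal bound, rescale space so that $L_f=1$. Put $t_k=2^{-k}$ for $k\in\mathbb Z$, and $u_k=H_{t_k}m-H_{2t_k}m$.

*Step 1: the gradients are summable over scales.* We have $\nabla u_k=(H_{t_k}-H_{2t_k})\nabla m$, so $|\nabla u_k|\le2$. For $\lambda\ge0$, the numbers $e^{-\lambda t_k}-e^{-2\lambda t_k}$ are nonnegative and their sum telescopes to at most one. The spectral theorem, applied to each coordinate of $\nabla m$, gives
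$$
\sum_{k\ge1}\|(P_{t_k}-P_{2t_k})\nabla m\|_2^2\le1 .
$$
By item 1, replacing $P$ with $H$ changes the $k$-th norm by at most $2\sqrt{t_k}$. Hence
$$
\sum_{k\ge1}\|\nabla u_k\|_p^p\le2^{p-2}\sum_{k\ge1}\|\nabla u_k\|_2^2\le C2^p. \tag{5}
$$

*Step 2: small dyadic times.* The semigroup property gives $u_{k-1}=(H_{t_k}+H_{2t_k})u_k$. Therefore
$$
2u_k-u_{k-1}=(I-H_{t_k})u_k+(I-H_{2t_k})u_k .
$$
Let $e_k=|2u_k-u_{k-1}|/\sqrt{t_k}$. Items 1 and 2, applied to the smooth function $u_k$, yield
$$
\|e_k\|_p\le C\sqrt p\,\|\nabla u_k\|_p+3\sqrt{t_k}.
$$
By (5), $\|\sup_{k\ge1}e_k\|_p\le(\sum_{k\ge1}\|e_k\|_p^p)^{1/p}\le C\sqrt p$.

The functions $U_k=|u_k|/\sqrt{t_k}$ satisfy $U_k\le U_{k-1}/\sqrt2+e_k/2$. Thus $U=\sup_{k\ge0}U_k\le U_0+2\sup_{k\ge1}e_k$. By (4), $\|U_0\|_p\le C\sqrt p$, and so $\|U\|_p\le C\sqrt p$. Since $m-H_{t_k}m=\sum_{j>k}u_j$, we obtain
$$
|P_{t_k}m-m|\le3U\sqrt{t_k}+t_k/2\qquad(k\ge0).
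$$

*Step 3: large dyadic times.* For $k<0$ let $D_k=|P_{t_k}m-m|/\sqrt{t_k}$, and put $U'=\sup_{k<0}(D_k-\sqrt{t_k})_+$. Item 3 and $\sum_{k<0}1/t_k=1$ give
$$
\|U'\|_p^p\le\sum_{k<0}\frac{\|D_k\|_{p+2}^{p+2}}{t_k}\le(C\sqrt{p+2})^{p+2}.
$$
So $W=3U+U'$ has $\|W\|_p\le C\sqrt p$. Moreover $|P_{t_k}m-m|\le W\sqrt{t_k}+t_k$ everywhere, for all $k\in\mathbb Z$.

*Step 4: all times.* Write a dyadic rational $t$ as a sum of distinct $t_{k_i}$, with partial sums $\tau_i$ and $\tau_0=0$. Then
$$
P_tm-m=\sum_iP_{\tau_{i-1}}(P_{t_{k_i}}m-m),\qquad \sum_i\sqrt{t_{k_i}}\le4\sqrt t .
$$
With $W^*=\sup_sP_sW$ over dyadic rationals, this and item 1 give $|H_tm-m|\le4W^*\sqrt t+\frac32t$. By continuity the bound holds for all $t$. Hence $\Lambda_0\le4W^*$, and F2 completes the proof. ∎

**Proposition 3.** *Reweighting by the design.* Let $\pi$ be $v$-concentrated, let $d\nu\propto e^g\,d\pi$ be a probability measure, and let $u$ be 1-Lipschitz. Then
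$$
|\nu u-\pi u|\le2L_fv,\qquad \nu(|u-\pi u|>y)\le2e^{-y^2/8v}\quad\text{for }y\ge4L_fv .
$$

*Proof.* Jensen's inequality gives $\pi(e^g)\ge e^{\pi g}$. For $\lambda\ge0$ the function $\lambda u+g$ is $(\lambda+L_f)$-Lipschitz, so
$$
\int e^{\lambda(u-\pi u)}d\nu\le e^{(\lambda+L_f)^2v/2}.
$$
The same holds for $-u$. For the first claim, take $\lambda=L_f$ and use Jensen's inequality. For the second, take $\lambda=y/4v\ge L_f$ and use Markov's inequality. ∎

The next proposition follows the covering argument of Devroye and Krzyżak (1989). Partition $\mathbb R^d$ into a grid of cubes of side $h$. Let $Q(x)$ be the cube containing $x$, and let $N$ be the number of samples in $Q(X)$. By comparing volumes, at most $(C(1+\kappa/h))^d$ cubes meet a ball of radius $\kappa\sqrt d$. We also use
$$
\mathbb E\frac1{1+\operatorname{Bin}(n-1,\theta)}\le\frac1{n\theta}. \tag{6}
$$

**Proposition 4.** *Radius of the Gaussian weights.* For any design and any 1-Lipschitz $m$,
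$$
\int e^{|T_hm-m|^2/4h^2}d\mu\le C^d .
$$
For the estimator (1) evaluated at $X$, we have $\mathbb ES_2\le Ch^2+2\,\mathbb E\rho^2/d$.

*Proof.* For every $z$,
$$
\int\frac{e^{-|x-z|^2/4h^2}}{\mu(Q(x))}\,\mu(dx)\le\sum_Q\sup_{x\in Q}e^{-|x-z|^2/4h^2}\le C^d, \tag{7}
$$
because the sum factors over the coordinates. The denominator of $T_hm(x)$ is at least $e^{-d/2}\mu(Q(x))$. Jensen's inequality therefore gives
$$
e^{|T_hm(x)-m(x)|^2/4h^2}\le\frac{e^{d/2}}{\mu(Q(x))}\int e^{-|x-z|^2/4h^2}\mu(dz).
$$
The first claim now follows from (7).

Let $D=\sum_ie^{-R_i^2/2h^2}$ and $D'=\sum_ie^{-R_i^2/4h^2}$. By Jensen's inequality, $e^{dS_2/4h^2}\le D'/D$. Since $D\ge\max\{e^{-\rho^2/2h^2},e^{-d/2}N\}$,
$$
\frac{dS_2}{4h^2}\le\log2+\frac d2+\frac{\rho^2}{2h^2}+\log\frac{D'}{1+N}.
$$
In the $i$-th term of $D'/(1+N)$, drop $X_i$ from the count $N$. Then (6) and (7) give $\mathbb E[D'/(1+N)]\le C^d$. Take expectations and use the concavity of the logarithm. ∎

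### Proof of Theorem 2

Take $L_m=1$ and $\Lambda=\Lambda_0+2$. The tail bound for $\Lambda$ follows from Proposition 2 and Markov's inequality with $p=\max\{2,\log(1/\delta)\}$.

Let $\pi_{x,r}$ be the uniform law on the sphere of center $x$ and radius $r$, and put $s=r/\sqrt d$. Coupling $x+sG$ with $x+rG/|G|$ gives
$$
|\pi_{x,r}m-H_{s^2}m(x)|\le s\,\mathbb E\big||G|-\sqrt d\big|\le s\sqrt{\mathbb E(|G|^2-d)^2/d}=\sqrt2\,s .
$$
Hence, for all $x$ and $r$,
$$
|\pi_{x,r}m-m(x)|\le\Lambda(x)s+\tfrac32L_fs^2. \tag{8}
$$

By polar coordinates, the conditional law of $X_i$ given $R_1,\dots,R_n$ is proportional to $e^g\pi_{x,R_i}$. The weights are constant under this conditioning. Put $s_i=R_i/\sqrt d$. By F3, Proposition 3 with $v=2s_i^2$, and (8),
$$
\big|\mathbb E[m(X_i)\mid R_1,\dots,R_n]-m(x)\big|\le\Lambda(x)s_i+\tfrac{11}2L_fs_i^2 .
$$
Summing with the weights proves (a).

The second part of Proposition 3 gives
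$$
|m(X_i)-m(x)|\le(\Lambda(x)+\zeta_i)s_i+10L_fs_i^2,
$$
where $\zeta_i\ge0$ has conditional tail at most $2e^{-y^2/16}$. At the random query this yields
$$
\sum_iw_i|m(X_i)-m(X)|\le\Xi S_1+10L_fS_2,\qquad \Xi=\Lambda(X)+\sum_i\frac{w_is_i}{S_1}\zeta_i .
$$
Given $X$ and the distances, the last sum is a fixed convex combination of the $\zeta_i$. Hence $\|\Xi\|_p\le C\sqrt p$, which proves (b).

Finally $S_1^2\le S_2$, so $\mathbb E[\Xi S_1]\le C\sqrt{\mathbb ES_2}$. Proposition 4 then gives (c). ∎

### Proof of Theorem 3

By scaling, take $h=L_m=1$, so that $L_f$ now stands for $L_fh$.

**Upper bounds.** Proposition 3 with $\pi=N(x,I)$ gives $|T_1m-H_1m|\le2L_f$. Together with (4), this proves (2). Since $|H_1m-m|\le\sqrt d$, we also have $B_\delta\le\sqrt d+2L_f$. Proposition 4 and Markov's inequality give $B_\delta\le C\sqrt{d+\ell}$. These three bounds imply the upper bound in (3).

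**Lower bounds.** It suffices to bound $B_\delta$ below by a constant times each of
$$
\sqrt{\min(d,\ell)},\qquad\min(L_f,\sqrt d),\qquad\min(L_f,\sqrt\ell).
$$
Throughout we use $f\propto e^{-a|x|}$ with $0<a\le L_f$. The variable $a|X|$ then has the Gamma law of shape $d$, with mean and variance $d$.

*First quantity.* Take $k=\min(d,\lfloor\ell/2\rfloor)$ and $m(x)=k^{-1/2}\sum_{j\le k}\cos x_j$. Then $H_1m=e^{-1/2}m$. On the set where all $k$ cosines exceed $1/2$,
$$
|T_1m-m|\ge\tfrac12(1-e^{-1/2})\sqrt k-2a .
$$
As $a\to0$, the law of $X$ modulo $2\pi$ tends to the uniform law, by the Riemann–Lebesgue lemma. The probability of the set therefore tends to $3^{-k}>\delta$. Thus $B_\delta\ge c\sqrt k$.

*A bound for the norm.* For the other two quantities take $m(x)=|x|$. Then $T_1m(x)=\mathbb E|Z|$, where $Z$ has density proportional to $e^{-|z-x|^2/2-a|z|}$. Integration by parts gives, for every $y$,
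$$
\mathbb E\big\langle Z-y,\ Z-x+aZ/|Z|\big\rangle=d .
$$
The choice $y=x$ implies $\mathbb E|Z-x|^2\ge d-a\sqrt d$. The choice $y=0$ gives
$$
\mathbb E|Z|^2+2a\,\mathbb E|Z|=|x|^2+2d-\mathbb E|Z-x|^2 .
$$
With $A=d+a\sqrt d+a^2$, it follows that $(\mathbb E|Z|+a)^2\le|x|^2+A$. Hence
$$
m(x)-T_1m(x)\ge a-\frac A{2|x|}\ge\frac a4\qquad\text{whenever }a|x|\ge\tfrac23A. \tag{9}
$$

*Second quantity.* For $d<30$ the claim follows from the first. For $d\ge30$ choose $a=\min(L_f,\sqrt d/10)$, so that $\frac23A\le0.74\,d$. By Chebyshev's inequality, the condition in (9) has probability at least $1/2>\delta$.

*Third quantity.* For $\ell<2d$ the claim follows from the second. For $\ell\ge2d$ choose $a=\min(L_f,\sqrt\ell/2)$, so that $\frac23A\le d+a^2<\ell$. Since $\mathbb P(a|X|\ge y)\ge e^{-y}$, the condition in (9) has probability greater than $\delta$. ∎

### Proof of Theorem 4

**Upper bound.** The tail condition gives $\mathbb P(|X|>4\sqrt d)\le e^{-\sqrt d}$ and $\mathbb E|X|^4\le Cd^2$. By (6), the count of cubes, and the assumption on $n$,
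$$
\mathbb E\frac{1\{|X|\le4\sqrt d\}}{1+N}\le e^{-d}.
$$
In particular $\mathbb P(N=0)\le2e^{-\sqrt d}$. If $N\ge1$ then $\rho\le h\sqrt d$, and always $\rho\le|X|+|X_1|$. By Cauchy–Schwarz and $h\ge1/d$,
$$
\mathbb E\rho^2/d\le h^2+Ce^{-\sqrt d/2}\le Ch^2 .
$$
Theorem 2(c) therefore bounds the noiseless error by $C(h+\sqrt d\,h^2)$.

For the noise, $\sum_iw_i^2\le\max_iw_i\le\min\{1,2e^{d/2}/(1+N)\}$. Hence
$$
\mathbb E\Big(\sum_iw_i\epsilon_i\Big)^2\le e^{-\sqrt d}+2e^{-d/2}\le Ch^2 .
$$
This proves (a).

**Lower bound.** Take $f\propto e^{-\sqrt d\,|x|}$ and no noise. This design is admissible, since $\mathbb Ee^{|X|/2}=(1-1/(2\sqrt d))^{-d}\le e^{\sqrt d}$. We test the estimator on
$$
m_1(x)=\min\{|x|,\sqrt d+3\},\qquad m_2(x)=\langle x,e\rangle,
$$
where $e$ is a unit vector. The first function penalizes weight on near samples, and the second penalizes weight on far samples.

Let $s_0=\frac13(10n)^{-1/d}$. Bounding $f$ by its maximum gives
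$$
\mathbb P(\rho<s_0\sqrt d)\le n\,(ds_0)^d/d!\le n(3s_0)^d=1/10 .
$$
The variable $|X|$ has mean $\sqrt d$ and variance one, and $\langle X,e\rangle$ tends in law to $N(0,1)$ as $d\to\infty$. So, for large $d$, the event
$$
\mathcal G=\Big\{\big||X|-\sqrt d\big|\le3,\quad|\langle X,e\rangle|\ge\tfrac1{10},\quad\rho\ge s_0\sqrt d\Big\}
$$
has probability at least $1/2$. It depends only on $X$ and the distances. On it, $\xi=|X|/\sqrt d$ lies in $[0.9,1.1]$.

Fix such a query $x$, and let $Z$ be a sample conditioned on $|Z-x|=r=s\sqrt d$. Let $\tau$ be the cosine of the angle between $Z-x$ and $x$. Then $|Z|^2=|x|^2+r^2+2r|x|\tau$, and $\tau$ has density proportional to $(1-\tau^2)^{(d-3)/2}e^{-\sqrt d\,|Z|}$. Moreover
$$
\sqrt d\,\frac{\partial|Z|}{\partial\tau}=\frac{\sqrt d\,r|x|}{|Z|}\ge k:=\frac{d\,s\xi}{s+\xi}.
$$
By the monotone likelihood ratio, $\tau$ is stochastically smaller than under the density proportional to $(1-\tau^2)^{(d-3)/2}e^{-k\tau}$. The mean of the latter is $-I_{d/2}(k)/I_{d/2-1}(k)$, in terms of modified Bessel functions. The recurrence $I_{\nu-1}=(2\nu/k)I_\nu+I_{\nu+1}$ and the bound $I_{\nu+1}\le I_\nu$ give
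$$
-\mathbb E\tau\ge\frac k{d+k}\ge\frac s{1+3s}. \tag{10}
$$

For $s\le1/10$, inequality (10) yields
$$
\mathbb Em_1(Z)-m_1(x)\le\frac{\mathbb E|Z|^2-|x|^2}{2|x|}\le\frac{ds^2(1-1.8/1.3)}{2|x|}\le-\frac{\sqrt d\,s^2}6 .
$$
For every $s$ we have $m_1(Z)-m_1(x)\le6$.

By rotational symmetry, $\mathbb EZ-x=(s\,\mathbb E\tau/\xi)\,x$. By (10), the coefficient of $x$ is negative for every $s$, and is at most $-1/150$ for $s>1/10$.

Let $\omega$ be the total weight of the samples with $R_i>\sqrt d/10$. Let $b_j$ be the bias for $m_j$, conditional on $X$ and the distances, and put $\eta=\min\{1,\sqrt d\,s_0^2/6\}$. On $\mathcal G$ we have shown that
$$
-b_1\ge(1-\omega)\eta-6\omega\ge\eta-7\omega,\qquad|b_2|\ge\omega/1500 .
$$
Thus $\mathbb E|b_1|+10500\,\mathbb E|b_2|\ge\eta/2$. By Jensen's inequality $\mathcal R\ge\max_j\mathbb E|b_j|$, which proves (b).

The lower bound on the sample size follows from (b). For the upper bound, apply (a) with $h=c(\varepsilon/\sqrt d)^{1/2}$. This bandwidth satisfies $1/d\le h\le c\varepsilon$ in the stated range. ∎

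### Proof of Theorem 5

Adding Gaussian noise and then conditioning on the result is the mechanism of the proximal sampler (Lee et al., 2021). For finite $n$ we add the query to the sample, as in conditional importance resampling (Andrieu et al., 2010).

Put $X_0=X$ and $\tilde X=X+hG$, and let $\varphi$ be the density of $hG$. Given $\tilde X=y$, the variable $X$ has density proportional to $f(x)\varphi(y-x)$. So $m(X)$ has conditional mean $T_hm(y)$. By F4 with $\alpha=h^{-2}-\beta$,
$$
V:=\mathbb E\big(m(X)-T_hm(\tilde X)\big)^2\le2L_m^2h^2 .
$$

Define $\bar w_i(y)=\varphi(y-X_i)/\sum_{j=0}^n\varphi(y-X_j)$ for $0\le i\le n$. Let $\psi_i(y)\ge0$ be a fixed function of $y$, of $X_i$, and of the unordered collection $X_0,\dots,X_n$. By exchangeability,
$$
\mathbb E\psi_0(\tilde X)=\frac1{n+1}\,\mathbb E\int\sum_{i=0}^n\varphi(y-X_i)\psi_i(y)\,dy=\mathbb E\sum_{i=0}^n\bar w_i(\tilde X)\psi_i(\tilde X). \tag{11}
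$$

Take $\psi_i=\bar w_i\,1\{|X_i|\le\kappa\sqrt d\}$ in the first equality. This gives
$$
\mathbb E\bar w_0(\tilde X)\le\mathbb P(|X|>\kappa\sqrt d)+\frac1n\int\sup_{|x|\le\kappa\sqrt d}\varphi(y-x)\,dy\le q,
$$
because each cube of side $h$ meeting the ball contributes at most $(1+1/\sqrt{2\pi})^d$ to the integral.

Let $\mathcal E=\{\bar w_0(\tilde X)\le1/2\}$. It has probability at least $1-2q$. On $\mathcal E$, the weights of (1) at $\tilde X$ satisfy $w_i\le2\bar w_i$. Apply (11) first with $\psi_i=(m(X_i)-T_hm(y))^2$ and then with $\psi_i=\bar w_i$. We obtain
$$
\mathbb E\Big[1_{\mathcal E}\sum_{i=1}^nw_i\big(m(X_i)-T_hm(\tilde X)\big)^2\Big]\le2V,\qquad
\mathbb E\Big[1_{\mathcal E}\sum_{i=1}^nw_i^2\Big]\le4q .
$$

Finally, write
$$
\hat m_n(\tilde X)-m(X)=\sum_iw_i\big(m(X_i)-T_hm(\tilde X)\big)+\big(T_hm(\tilde X)-m(X)\big)+\sum_iw_i\epsilon_i .
$$
The last sum is centered given $X_0,\dots,X_n$ and $G$. The second moment on $\mathcal E$ is therefore at most $2(2V+V)+4\sigma^2q\le12L_m^2h^2+4\sigma^2q$. ∎
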